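# Latent Factored MDPs Are Learnable: Exploration without Interventions via Large Rectangles

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a latent MDP, one of $M$ environments is drawn for each episode and its identity stays hidden. Kwon, Mannor, Caramanis and Efroni showed that, for constant $M$, these models can be learned without separation assumptions. Their bound is polynomial in the number of states, and their algorithm must splice policies and inject random actions. We remove the dependence on the number of states and the need for interventions. A mixture of a constant number of factored MDPs, with unknown and context-dependent graphs of bounded in-degree, can be learned from a number of episodes that is quasi-polynomial in the number of state *variables* and the horizon, and polynomial in $1/\epsilon$. The algorithm is plain optimistic maximum likelihood, and the guarantee holds within any prescribed policy class. The proof shows that a matrix of posteriors, indexed by models and trajectories, contains large rectangles on which it has a simple form. A rank-halving argument from communication complexity then bounds how often a model that fits the past can mispredict the next episode.

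## 1 Introduction

Reinforcement learning (RL) agents often depend on a quantity that they cannot see and that stays fixed during an episode, such as a patient's disease subtype. Latent MDPs (LMDPs) model this by drawing one of $M$ MDPs, the *context*, for each episode [1].

Most guarantees for LMDPs assume separation, rank conditions or shared transitions [1–4]. Kwon et al. [5] dispensed with these assumptions and learned every LMDP with $S$ states, $A$ actions and horizon $H$ from roughly $(MSAH)^{O(M)}/\epsilon^2$ episodes.

Two obstacles remain. First, a patient is described by many variables, so $S$ is exponentially large. Factored MDPs handle this when nothing is hidden [6–8], but we know of no counterpart with hidden contexts and no identifiability assumption. Second, the algorithm of [5] switches policies within an episode and forces random actions. A learner may be unable to do this, because of safety rules or because an opponent controls some actions. Whether switching and intervention can be avoided is posed as an open problem in [5]. This leads to the following question:

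> *Are a few hidden contexts still learnable when the state space is exponentially large and the learner cannot intervene?*

We show that they are, with quasi-polynomially many episodes.

### 1.1 Technical Challenges

**Challenge 1: Limitation of Coverage.** A factored MDP can copy $d$ binary actions into its state. Every behavior policy then has coverage coefficient at least $2^d$ against some target, even when $M=1$.

**Challenge 2: Limitation of Interventions.** One could try to cover tuples of parent configurations instead of tuples of states. However, a factored state can store past actions, check them with a circuit, and end the episode unless they form a codeword. Splicing two useful policies then gives a useless one. The two obstacles above must therefore be overcome together.

**Challenge 3: Limitation of Linear Arguments.** Each context has a log-likelihood that is linear in a polynomial number $D'$ of features. A mixture gives a sum of exponentials of such functions. Expanding to degree $k$ raises the dimension to about $(D')^k$, while the error falls only like $1/k!$. This is too slow for eluder arguments [9], which need error that is small compared with an inverse power of the dimension.

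### 1.2 Overview of Our Contribution

Let $D$ be the size parameter of Definition 2.1. For factored MDPs of bounded in-degree, it is polynomial in the number of variables, their alphabet size and the horizon. For constant $M$, we prove that optimistic maximum likelihood estimation (OMLE) [8] finds an $\epsilon$-optimal policy after
$$\exp\big(O(\log^{3M+1}D)\big)\cdot\epsilon^{-O(1)}$$
episodes. It needs no separation, observability, mixing or reachability assumption, and it never leaves the given policy class.

The main step concerns off-policy evaluation (OPE). In *any* sequence of history-dependent policies, all but quasi-polynomially many can be evaluated from their predecessors. Consequently, every policy class can be evaluated from a small mixture of its own members.

The results are statistical, and we do not claim computational efficiency. For tabular LMDPs with unrestricted interventions, the bound of [5] remains better.

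## 2 Preliminaries

An episode has $n$ rounds. In round $t$ the agent picks $a_t$ from a finite set of any size and observes $y_t\in\mathcal Y$. Write $h_t=(a_1,y_1,\dots,a_t)$.

**Definition 2.1 (Latent Feature Process).** For each $t$, let $\Phi_t$ be a known list of maps from histories $h_t$ to $[D]$. Assume $D\ge3$ and $n,|\mathcal Y|,|\Phi_t|\le D$. A model $\theta\in\Theta$ consists of mixing weights $w\in\Delta([M])$, maps $\phi_{j,t}\in\Phi_t$, and tables $q_{j,t}:[D]\to\Delta(\mathcal Y)$. In each episode a hidden context $j\sim w$ is drawn, and then $y_t\sim q_{j,t}(\cdot\mid\phi_{j,t}(h_t))$.

**Example 2.2 (Latent Factored MDPs).** Let states and actions lie in $[\sigma]^d$. In each context, each new state variable depends on at most $\ell$ variables from the previous state, the action, and the earlier variables of the new state. The initial state is generated in the same way, and rewards are among the state variables. Parent sets are unknown and may vary with context and time. Use one round per variable, and let $\Phi_t$ consist of the projections onto $\ell$-tuples of variables. Then Definition 2.1 applies with
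$$D=\max\{d(H+1),\ (3d)^\ell,\ \sigma^\ell\}.$$

The definition also includes tabular LMDPs and mixtures of finite-order Markov processes.

The return is a known function of the trajectory $\tau$, scaled to $[0,1]$. Its mean under policy $\pi$ and model $\theta$ is $V^\pi_\theta$. Policies may be randomized and history-dependent.

**Notation.** Put
$$p_{\theta,j}(\tau_{1:t})=w_j\prod_{s\le t}q_{j,s}(y_s\mid\phi_{j,s}(h_s)),\qquad p_\theta=\sum_jp_{\theta,j}.$$
The trajectory law is $\mathbb P^\pi_\theta(\tau)=\pi(\tau)p_\theta(\tau)$, where $\pi(\tau)$ is the product of the action probabilities. The true model is $\theta^*$, and $p_*=p_{\theta^*}$. Define
$$\operatorname{err}(\theta,\pi)=\mathrm{TV}(\mathbb P^\pi_\theta,\mathbb P^\pi_{\theta^*}),\qquad v_{t,j}(\theta,\tau)=\frac{p_{\theta,j}(\tau_{1:t})}{p_*(\tau_{1:t})},\qquad Q_\epsilon=\frac{\exp(\log^{3M+1}D)}{\epsilon}.$$
Thus $v_0=w$. If $\theta$ assigns the correct probability to $\tau_{1:t}$, then $v_t$ is its posterior over contexts.

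We take $\epsilon\in(0,1/2]$. Implied constants depend only on $M$ unless indicated. Products, quotients, logarithms and inequalities of vectors and data matrices are entrywise.

## 3 A Rectangle View of Optimism

Consider first $M=1$. Suppose that each model $\theta_a$ fits the earlier trajectories $\tau_b$, $b<a$, but fails on $\tau_a$. The matrix $\log v_n(\theta_a,\tau_b)$ is then nearly triangular with a nonzero diagonal. It also has rank polynomial in $D$, so the sequence is short.

For $M>1$, each matrix $\log v_{n,j}$ still has low rank, but only $\sum_jv_{n,j}$ is constrained below the diagonal. We replace triangularity by a weaker property: the presence of large, nearly constant rectangles.

Call a matrix $E$ **$(N,\gamma)$-tame** if $\operatorname{rank}E\le N$ and $|E|\le\gamma e^N$, where $N\ge10$ is an integer and $\gamma>0$. Suppose $E$ is indexed by $[L]^2$ and $\emptyset\neq S\subseteq[L]$. An **$E$-split of $S$ of cost $c$** consists of sets $A,B\subseteq S$ and a number $\kappa$ such that $\max B<\min A$, both sets have size at least $e^{-c}|S|$, and
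$$|E(a,b)-\kappa|\le\gamma,\qquad |E(b,b)-\kappa|\ge N^2\gamma\qquad(a\in A,\ b\in B).$$

**Lemma 3.1 (Rank Halving).** *Let $E_l$ be finitely many matrices indexed by $[L]^2$, with $E_l$ being $(N_l,\gamma_l)$-tame, and let $c_l\ge0$. Some $S\subseteq[L]$ with*
$$|S|\ge L\exp\Big(-5\sum_lc_l\log N_l\Big)$$
*has no $E_l$-split of cost $c_l$ for any $l$.*

If every set with at least two elements can be split, the lemma bounds $L$. Its proof adapts the argument of Nisan and Wigderson [10] to approximate real entries.

## 4 Exploration without Interventions

### 4.1 Off-Policy Evaluation with Arbitrary Behavior Policies

**Theorem 4.1 (Few Surprises).** *There is $C=C(M)$ with the following property. If models $\theta_1,\dots,\theta_L\in\Theta$ and policies $\pi_1,\dots,\pi_L$ satisfy*
$$\operatorname{err}(\theta_a,\pi_a)\ge\epsilon\ \text{ for all }a,\qquad \operatorname{err}(\theta_a,\pi_b)\le Q_\epsilon^{-C}\ \text{ for all }b<a,$$
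*then $L\le Q_\epsilon^{C}$.*

No relation between the policies is assumed. From now on $C$ denotes this constant.

**Corollary 4.2 (TV Bound via OPE).** *For every nonempty policy class $\Pi$, there is a uniform mixture $\psi$ of at most $Q_\epsilon^C$ members of $\Pi$, depending on $\theta^*$, such that*
$$\operatorname{err}(\theta,\pi)\le\epsilon+Q_\epsilon^{2C}\operatorname{err}(\theta,\psi)\qquad\text{for all }\theta\in\Theta,\ \pi\in\Pi.$$

The mixture draws one member of $\Pi$ and follows it for the whole episode.

### 4.2 The OMLE Algorithm

Fix a nonempty closed policy class $\Pi$, a number of episodes $T$, and a failure probability $\eta$. Let $\beta=O(D^3\log(DT)+\log(2/\eta))$ be as in Lemma A.3.

> **Algorithm 1 (OMLE [8]).** For $k=1,\dots,T$:
>
> 1. Let $\mathcal C^k$ be the set of $\theta\in\Theta$ whose log-likelihood $\sum_{i<k}\log p_\theta(\tau^i)$ is within $\beta$ of the maximum.
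> 2. Choose $(\theta^k,\pi^k)\in\mathcal C^k\times\Pi$ maximizing $V^\pi_\theta$.
> 3. Execute $\pi^k$ and record $\tau^k$.

The confidence sets become accurate however the policies are chosen.

**Lemma 4.3.** *Replace step 2 by any adaptive choice of $\pi^k$. With probability at least $1-\eta$, every $\mathcal C^k$ contains $\theta^*$, and for every $\epsilon$,*
$$\#\{k\le T:\ \operatorname{err}(\theta,\pi^k)\ge\epsilon\text{ for some }\theta\in\mathcal C^k\}\le35\beta Q_\epsilon^{3C}.$$

**Theorem 4.4 (Sample Complexity of OMLE).** *With probability at least $1-\eta$, Algorithm 1 has regret at most*
$$\exp\big(O(\log^{3M+1}D)\big)\,T^{1-\Omega(1)}\log(2/\eta)$$
*against the best policy in $\Pi$. For some $T=Q_\epsilon^{O(1)}\log(2/\eta)$, the uniform mixture of $\pi^1,\dots,\pi^T$ is $\epsilon$-optimal relative to $\Pi$ with the same probability. In particular, latent factored MDPs can be learned from*
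$$\exp\Big(O\big((\ell\log(d\sigma)+\log H)^{3M+1}\big)\Big)\,\epsilon^{-O(1)}\log(2/\eta)$$
*episodes.*

**Remark 4.5 (Opponents).** Suppose an adaptive opponent chooses some of the actions, and these are observed. The likelihood does not involve the opponent's policy, so Lemma 4.3 applies to the joint policies. Maximizing the worst-case value in step 2 gives the same regret bound against the maximin value of the latent game.

## 5 Proof Sketch

A **block** is a square array whose rows are models and whose columns are trajectories, with repetitions allowed. A square sub-block has **cost** $c$ if its side is at least $e^{-c}$ times the original side. Costs add under repeated restriction.

A matrix on a block is **$g$-simple** if it is an entrywise quotient of two matrices of rank at most $g$, with a nowhere zero denominator. It is **simple** if $g=O(1)$. A vector is simple if its coordinates are.

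Fix an integer $W$ and set
$$\Gamma=e^W,\qquad\lambda=\log(DW),\qquad\delta_*=\Gamma^{-60M\cdot5^{M^2}}.$$
We assume
$$W\ge C_0\big(\lambda^{3M+1}+\log(1/\epsilon)\big),\tag{1}$$
where $C_0=C_0(M)$ is sufficiently large. The implied constants in the next two propositions do not depend on $C_0$.

A pair $(\theta,\tau)$ is **regular** if $\theta$ has positive weights and tables and $|\log v_{t,j}|\le DW^2$ for all $t,j$. It is **consistent** if
$$\Big|\sum_jv_{t,j}-1\Big|\le\delta_*,\qquad v_{t,j}\le\Gamma v_{s,j}\qquad\text{for all }s\le t\text{ and all }j.$$

**Proposition 5.1 (Large Simple Rectangles).** *Every block of regular, consistent pairs has a sub-block of cost $O(\lambda^{3M-1})$ on which $\|v_n-\hat v\|_\infty\le\Gamma^{-4}$ for a simple vector $\hat v$.*

We trap $v_t$ near affine subspaces of decreasing dimension, starting from $\{\sum_jx_j=1\}$. One Bayesian update multiplies $v_t$ by a vector that is simple on a large sub-block. If the updated subspace disagrees with the subspace at the next time, we gain an equation. If no large sub-block shows a disagreement in a time interval, the subspaces at its two ends determine the total update across the interval.

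Checking all $n$ times in turn would cost too much. We instead double the interval length repeatedly. After each doubling, Lemma 3.1 enlarges the resulting sub-block to constant density. Contexts whose mass becomes negligible are removed along the way.

**Proposition 5.2 (Few Surprising Trajectories).** *Suppose all pairs $(\theta_a,\tau_b)$, $a,b\in[L]$, are regular, those with $b<a$ are consistent, and $\sum_jv_{n,j}(\theta_b,\tau_b)\le1-\epsilon$ for every $b$. Then $\log L=O(\lambda^{3M+1}+\log(1/\epsilon))$.*

On a simple rectangle, either some $\log v_{n,j}$ differs from its diagonal value, or all relevant coordinates are close enough to it for a short Taylor expansion. Both cases give a split. Theorem 4.1 then follows by sampling one trajectory from each policy.

## 6 Additional Related Work

**Latent MDPs.** The closest work is [5]. It also uses an induction that eliminates contexts, but compares trajectories with spliced test policies. The lower bound of [1] shows that exponential dependence on $M$ is unavoidable in general. Reward-mixing MDPs are treated in [2], separated LMDPs in [3], and LMDPs with sufficient tests in [4].

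**Factored MDPs and Optimism.** Fully observed factored MDPs have polynomial sample complexity with known [6] or unknown [7] graphs. OMLE and its likelihood analysis are due to Liu et al. [8], whose applications include factored MDPs and well-conditioned predictive state representations. Our contribution is the eluder-type bound for mixtures. The passage from such a bound to regret follows Russo and Van Roy [9].

**Large Rectangles.** Rank halving comes from work on the log-rank conjecture [10]. That bounded-rank matrices contain large rectangles of constant sign is due to Alon et al. [11]. We derive the version we need from Forster's transform [12–14].

## 7 Conclusion and Future Work

A constant number of hidden contexts can be handled in factored models, within any policy class, at quasi-polynomial cost. Two questions remain.

**Tightness of the Result.** We do not know whether polynomially many episodes suffice. Rank halving pays a polynomial factor in each of logarithmically many rounds, so a different argument would be needed.

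**Optimal Rates.** Our exponent of $1/\epsilon$ depends on $M$. In particular, we do not obtain the $\sqrt T$ regret asked about in [5].

## Appendix A. Additional Preliminaries

When we select unequal numbers of rows and columns, we trim the larger set to obtain a block.

**Lemma A.1.** *On a block of regular pairs, each $\log v_{t,j}$ has rank at most $D^4+2$. For each $t\ge1$, the vector $v_t/v_{t-1}$ is $1$-simple on a sub-block of cost $(M+1)\log D$.*

*Proof.* We have
$$\log v_{t,j}=\log w_j-\log p_*(\tau_{1:t})+\sum_{s\le t,\ \phi,x,y}\mathbf 1[\phi_{j,s}=\phi]\log q_{j,s}(y\mid x)\cdot\mathbf 1[\phi(h_s)=x,\,y_s=y],$$
and each term has rank at most one. For the second claim, keep the rows with the most common tuple $(\phi_{j,t})_j$. Then keep the columns with the most common values of these maps and of $y_t$. Each $v_{t,j}/v_{t-1,j}$ is now a function of the row divided by a function of the column. ∎

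We use the following form of Forster's theorem ([13]; see [14, Section 2]). Let $X$ be a finitely supported nonzero random vector in a Euclidean space $U$. Suppose every nonzero proper subspace $U'$ has probability less than $\dim U'/\dim U$. Then, for some invertible linear map $A$, the vector $AX/\|AX\|$ has second-moment matrix $I/\dim U$.

**Lemma A.2.** *Each of the following can be arranged on a sub-block of cost $O_g(1)$.*

(a) *A given $g$-simple matrix is everywhere positive, everywhere zero, or everywhere negative.*

(b) *The logarithm of a given positive $g$-simple matrix is within $e^{-W^2}$ of a matrix of rank $W^{O_g(1)}$.*

(c) *A given procedure with at most $g$ arithmetic operations and comparisons, run entrywise on $g$-simple inputs, follows the same branch at every entry and has $O_g(1)$-simple outputs.*

*Proof.* Let $F$ have rank at most $g$. We claim that, at cost $O_g(1)$, either $F=0$ or
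$$F(a,b)=\pm\alpha_a\alpha'_b\,(1+E(a,b)),\qquad\alpha_a,\alpha'_b>0,\quad|E|\le\tfrac12,\tag{2}$$
with a constant sign.

Write $F(a,b)=\langle z_a,x_b\rangle$ in $\mathbb R^g$. If at least half of the $x_b$ vanish, we are done. Otherwise discard the zero ones. Take a nonzero subspace $U$ of least dimension containing at least a $\dim U/g$ fraction of the rest, and keep those columns. By minimality, Forster's theorem applies to them. Project the $z_a$ onto $U$ and transform them by $A^{-\top}$. If at least half vanish, we are again done. Otherwise discard the zero ones and normalize all vectors.

Partition the unit sphere into $O_g(1)$ cells of diameter at most $1/(8\sqrt g)$. Keep the rows in the most popular cell, and fix one of their vectors $z$. The mean of $\langle z,x_b\rangle^2$ is at least $1/g$. Hence at least a $1/(2g)$ fraction of the columns have $|\langle z,x_b\rangle|\ge1/(2\sqrt g)$. Among these, keep the most popular cell and fix a vector $x$ from it. All remaining inner products lie within $1/(4\sqrt g)$ of $\langle z,x\rangle$, which proves (2).

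Applying the claim to the numerator and denominator gives (a). In (2), $E$ has rank at most $g+1$, so its $l$-th entrywise power has rank at most $(l+1)^{g+1}$. Truncating the series for $\log(1+E)$ after $O(W^2)$ terms gives (b). Finally, an arithmetic operation on $g$-simple matrices gives a $2g^2$-simple matrix, and (a) handles comparisons. This gives (c). ∎

Part (c) covers linear programs of bounded size, including their dual solutions, since these can be solved by enumerating bases. Real constants are $1$-simple.

**Lemma A.3 (Likelihood Concentration, cf. [8]).** *There is $\beta=O(D^3\log(DT)+\log(2/\eta))$, with $\beta\geq1$, such that the following holds for any adaptively chosen policies. With probability at least $1-\eta$, for all $k\le T$ we have $\theta^*\in\mathcal C^k$ and*
$$\sum_{i<k}\operatorname{err}(\theta,\pi^i)^2\le34\beta\qquad\text{for all }\theta\in\mathcal C^k.$$

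*Proof.* Round all weights and table entries of $\theta$ up to positive multiples of $1/(4MD^2T)$. The resulting function $\bar p\ge p_\theta$ satisfies $\sum_\tau\pi(\tau)\bar p(\tau)\le1+1/T$ for every $\pi$. The number $\mathcal N$ of such functions has $\log\mathcal N=O(D^3\log(DT))$. Set $\beta=\log(2e\mathcal N/\eta)$ and $\alpha_i=\sum_\tau\pi^i(\tau)\sqrt{\bar p(\tau)p_*(\tau)}$.

The two processes
$$\prod_{i<k}\frac{\bar p(\tau^i)}{(1+1/T)\,p_*(\tau^i)},\qquad\prod_{i<k}\frac1{\alpha_i}\sqrt{\frac{\bar p(\tau^i)}{p_*(\tau^i)}}$$
are nonnegative supermartingales. By Ville's inequality and a union bound, with probability $1-\eta$ both stay below $2\mathcal N/\eta$ for every $\bar p$. The first bound gives $\theta^*\in\mathcal C^k$. The second gives $-\sum_{i<k}\log\alpha_i\le3\beta/2$ for $\theta\in\mathcal C^k$.

By Cauchy–Schwarz,
$$\operatorname{err}(\theta,\pi^i)\le\frac1T+\sum_\tau\pi^i(\tau)\,(p_*-\bar p)_+(\tau)\le\frac1T+2\sqrt{2-2\alpha_i+1/T}.$$
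Hence $\operatorname{err}(\theta,\pi^i)^2\le-16\log\alpha_i+10/T$. Summing over $i<k$ finishes the proof. ∎

## Appendix B. Proofs for Section 3

### B.1 Proof of Lemma 3.1

For an $(N,\gamma)$-tame matrix $E$, a *staircase* of length $m$ is a sequence $b_1<a_1<\dots<b_m<a_m$ such that $G_{ii'}=E(a_i,b_{i'})-E(b_i,b_{i'})$ satisfies
$$|G_{ii'}|\le2\gamma\quad(i'<i),\qquad|G_{ii}|\ge(N^2-1)\gamma.$$

We first show that there is no staircase of length $m=N^3$. The matrix $G$ has rank $r\le N$. Choosing a maximum-volume basis among its columns gives $G_{ii'}=\langle z_i,x_{i'}\rangle$ in $\mathbb R^r$, with $\|x_i\|_\infty\le1$ and $\|z_i\|_\infty\le2\gamma e^N$. Put $\nu=1/(Ne^{2N})$ and $\Sigma_i=\nu I+\sum_{i'<i}x_{i'}x_{i'}^\top$. Then $z_i^\top\Sigma_iz_i\le4m\gamma^2$, so
$$x_i^\top\Sigma_i^{-1}x_i\ge(N^2-1)^2/(4m)\ge1.$$
The determinant therefore at least doubles at each step. Bounding it through the trace gives $2^{N^3}\le(1+N^4e^{2N})^N$, which is false for $N\ge10$.

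Let $m_l(S)$ be the greatest length of a staircase for $E_l$ inside $S$. Suppose $(A,B)$ is an $E_l$-split of $S$. Any pair $b\in B$, $a\in A$ is a staircase. So is a staircase in $B$ followed by one in $A$. Thus
$$m_l(S)\ge\max\{1,\ m_l(A)+m_l(B)\}.$$

Start from $S=[L]$. Whenever $S$ has an $E_l$-split of cost $c_l$, replace $S$ by the side with smaller $m_l$. This at least halves $m_l$ and increases no other $m_{l'}$. Each $l$ is therefore used at most $1+\log_2N_l^3\le5\log N_l$ times. ∎

### B.2 Enlarging Rectangles

**Lemma B.1.** *Let $E$ be $(N,\gamma)$-tame on a block $Z$. Suppose every sub-block of cost $6(c+2)\log N$ has a further sub-block, of relative cost $c$, on which $|E|\le\gamma$. Then $Z$ has a sub-block of cost $1$ on which $|E|\le N^2\gamma$.*

*Proof.* Take a maximal set of entries with $|E|>N^2\gamma$ that lie in distinct rows and distinct columns. If it uses at most half of the rows, delete its rows and columns and we are done.

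Otherwise, place these entries on the diagonal of a submatrix. Apply Lemma 3.1 with cost $c+2$ to obtain a set $S$ with no split. If $|S|=1$, its diagonal entry contradicts the hypothesis. If $|S|\ge2$, take the last $\lfloor|S|/2\rfloor$ indices as rows and the first $\lfloor|S|/2\rfloor$ as columns. This block has cost $\log6+5(c+2)\log N$ in $Z$. The hypothesis then supplies a split with $\kappa=0$ and cost $c+\log3\le c+2$, a contradiction. ∎

## Appendix C. Proofs for Section 4

### C.1 Proof of Theorem 4.1

Take $W=\lceil C'\log Q_\epsilon\rceil$. Since $\log^{3M+1}W=o(W)$, a large enough $C'(M)$ makes (1) hold with $\epsilon/4$ in place of $\epsilon$. Put $\zeta=\delta_*/\Gamma$ and $L=\lceil\sqrt\Gamma\rceil$. Both $L$ and $1/\zeta$ are $Q_\epsilon^{O(1)}$. It therefore suffices to rule out a sequence of length $L$ with $\operatorname{err}(\theta_a,\pi_a)\ge\epsilon$ and $\operatorname{err}(\theta_a,\pi_b)\le\zeta$ for $b<a$.

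In each $\theta_a$, mix the weights and every table with the uniform distribution, in proportion $\zeta/(2D)$. This changes every trajectory law by at most $\zeta$ in total variation. Now all parameters are at least $\zeta/(2MD^2)$, the diagonal errors are at least $\epsilon/2$, and the errors for $b<a$ are at most $2\zeta$.

Fix $b$ and draw $\tau\sim\mathbb P_{\theta^*}^{\pi_b}$. Since
$$\operatorname{err}(\theta_b,\pi_b)=\mathbb E\Big(1-\sum_jv_{n,j}(\theta_b,\tau)\Big)_+,$$
we have $\sum_jv_{n,j}(\theta_b,\tau)\le1-\epsilon/4$ with probability at least $\epsilon/4$. We exclude three kinds of events.

- For $a>b$ and each $t$, $\mathbb E|\sum_jv_{t,j}(\theta_a,\tau)-1|\le4\zeta$. This quantity exceeds $\delta_*$ with probability at most $4/\Gamma$.
- Each $v_{t,j}(\theta_a,\tau)$ is a positive supermartingale in $t$. For $s\le t$, the event $v_{t,j}>\Gamma v_{s,j}$ has probability at most $1/\Gamma$.
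- Since $\sum_\tau\pi_b(\tau)=|\mathcal Y|^n$, the event $p_*(\tau)<D^{-n}/\Gamma$ has probability at most $1/\Gamma$.

Their total probability is $O(LD^2/\Gamma)<\epsilon/4$. We can therefore choose $\tau_b$ that has the stated deficit and avoids all these events.

For every pair $(\theta_a,\tau_b)$,
$$\big(\zeta/(2MD^2)\big)^{n+1}\le v_{t,j}\le D^n\Gamma.$$
So all pairs are regular, and those with $b<a$ are consistent. Proposition 5.2 and (1) now give $\log L<W/2$, a contradiction. ∎

### C.2 Proof of Corollary 4.2

Take a longest sequence as in Theorem 4.1 with all policies in $\Pi$. If it is empty, any member of $\Pi$ serves as $\psi$. Otherwise let $\psi$ be the uniform mixture of its policies. The policy factor is common to both trajectory laws, so
$$\operatorname{err}(\theta,\psi)=\frac1L\sum_b\operatorname{err}(\theta,\pi_b).$$
If $\operatorname{err}(\theta,\pi)\ge\epsilon$, maximality gives some $b$ with $\operatorname{err}(\theta,\pi_b)>Q_\epsilon^{-C}$. Then $Q_\epsilon^{2C}\operatorname{err}(\theta,\psi)>1$, and the inequality holds. ∎

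### C.3 Proofs of Lemma 4.3 and Theorem 4.4

Work on the event of Lemma A.3. For each episode $k$ counted in Lemma 4.3, choose a witness $\vartheta^k\in\mathcal C^k$. Join counted episodes $i<k$ if $\operatorname{err}(\vartheta^k,\pi^i)>Q_\epsilon^{-C}$. Each episode has at most $34\beta Q_\epsilon^{2C}$ earlier neighbors, so greedy coloring uses at most $35\beta Q_\epsilon^{2C}$ colors. Theorem 4.1 bounds each color class by $Q_\epsilon^C$. This proves Lemma 4.3.

By optimism,
$$\max_{\pi\in\Pi}V^\pi_{\theta^*}-V^{\pi^k}_{\theta^*}\le V^{\pi^k}_{\theta^k}-V^{\pi^k}_{\theta^*}\le\operatorname{err}(\theta^k,\pi^k).$$
The regret is thus at most $\epsilon T+35\beta Q_\epsilon^{3C}$ for every $\epsilon$. Taking $\epsilon=\frac12T^{-1/(3C+1)}$ gives the regret bound. Using $\epsilon/2$ and dividing by $T$ gives the sample bound.

For Remark 4.5, let $\nu^k$ be the opponent's policy. The true maximin value is at most $\min_\nu V_{\theta^k}^{\pi^k,\nu}\le V_{\theta^k}^{\pi^k,\nu^k}$, and the same argument applies. ∎

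## Appendix D. Deferred Proofs

### D.1 Charts

For an affine subspace $K\subseteq\mathbb R^m$, with $m\le M$, define
$$u(K)_j=\sup\{x_j:x\in K,\ x\ge0\}.$$
Call $K$ a **$\rho$-chart** for a vector $v\ge0$ if $0<u(K)<\infty$ and some $y\in K$ satisfies $|y-v|\le\rho\,u(K)$. For a positive vector $r$ we have $u(rK)=r\,u(K)$, so $rK$ is then a $\rho$-chart for $rv$.

**Lemma D.1.** *Let $\rho>0$ be sufficiently small in terms of $M$. Let $K,K'$ be $\rho$-charts for $v$ of dimension at most $i$, and write $u=u(K)$, $u'=u(K')$. Then $v\le2u$. Moreover, there is a procedure of bounded length that sees only $\rho$-dependent constants and bounded systems of equations for $K,K'$, and certifies one of the following:*

1. *$\|\log u-\log u'\|_\infty\le\sqrt\rho$.*
2. *$v_j\le\rho^{1/4}\max(u_j,u'_j)$ for an index $j$ that it outputs.*
3. *A subspace $K''$ that it outputs, contained in $K$ or in $K'$ and of dimension at most $i-1$, is a $34M^2\rho^{1/4}$-chart for $v$.*

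*Proof.* For each $j$, linear programming duality gives a vector $\mu\ge0$ with $\mu_j\ge1$ such that $\langle\mu,x\rangle=u'_j$ on $K'$. Evaluating at a nonnegative point of $K'$ that maximizes coordinate $l$ gives $\mu_lu'_l\le u'_j$. Hence
$$v_j\le\langle\mu,v\rangle\le(1+m\rho)u'_j.$$
In the same way, $v\le(1+m\rho)u\le2u$.

Suppose outcome 1 fails. Exchanging the charts if necessary, choose $j$ with
$$\kappa=u_j/u'_j=\max_lu_l/u'_l\ge1+\sqrt\rho.$$
Take $\mu$ for this $j$, and put $f(x)=\langle\mu,x\rangle-u'_j$ and $K''=K\cap\{f=0\}$.

Let $x\in K$ be nonnegative with $x_j=u_j$, and let $y\in K$ satisfy $|y-v|\le\rho u$. Then
$$f(x)\ge(\kappa-1)u'_j\ge\tfrac12\sqrt\rho\,\kappa u'_j,\qquad|f(y)|\le\rho\langle\mu,u+u'\rangle\le2m\rho\,\kappa u'_j.$$
So $f$ is nonconstant on $K$, and it vanishes at a point $y''=y+s(x-y)$ with $|s|\le8m\sqrt\rho$. In particular $\dim K''\le i-1$. Since $|x-y|\le2u$, we have $|y''-v|\le\omega u$, where $\omega=17m\sqrt\rho$.

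Thus $v$ belongs to the polytope
$$P=\{x:\ 0\le x\le2u,\ \ |x-z|\le\omega u\text{ for some }z\in K''\}.$$
If $\max_{x\in P}x_l\le\rho^{1/4}u_l$ for some $l$, we have outcome 2.

Otherwise, averaging the $m$ coordinate maximizers shows that $K''$ contains a point that is at least $(\rho^{1/4}/m-\omega)u\ge\rho^{1/4}u/(2m)$. Therefore $\rho^{1/4}u/(2m)\le u(K'')\le u$, and $y''$ witnesses outcome 3. The procedure solves only a bounded number of linear programs of bounded size. ∎

### D.2 Proof of Proposition 5.1

We proceed in at most $M$ phases. A phase starts with a block, a set $J$ of $m$ contexts, a time $t_0$ and a precision $\delta$ satisfying the following condition.

> **(H)** For $t\ge t_0$ we have $|\sum_{j\in J}v_{t,j}-1|\le\delta$, and $v_{t,j}\le\delta$ for $j\notin J$. The vector $(v_{t_0,j})_{j\in J}$ is within $\delta$ of a simple vector.

Initially $J=[M]$, $t_0=0$ and $\delta=\delta_*$. Each phase either finishes the proof, or removes one context and replaces $\delta$ by $\delta^{5^{-m}}$. If $m=1$, condition (H) already finishes the proof. Assume $m\ge2$, and restrict all vectors to $J$.

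For $0\le i\le m-1$, put
$$\rho_i=\delta^{5^{-(m-1-i)}},\qquad U_i=\Gamma^{3(m-1-i)}.$$
By the choice of $\delta_*$, in every phase $e^{-W^2}\le\rho_i\le\Gamma^{-60M}$. We use three terms for a sub-block.

- It carries a **level-$i$ chart** at time $t$ if each entry is assigned a $\rho_i$-chart $K_t$ for $v_t$, with dimension at most $i$ and $u(K_t)\le U_i$. The charts must be given by at most $g_i$ equations with $g_i$-simple coefficients.
- It carries a **refined chart**, relative to level $i$, if the same holds with dimension at most $i-1$, precision $34M^2\rho_i^{1/4}$, bound $\Gamma U_i$, and a constant $g_i'$ in place of $g_i$.
- It carries a **death** at time $t$ if, for one fixed $j\in J$, all entries have $v_{t,j}\le\rho_0$.

The constants $g_i,g_i'=O(1)$ are fixed in the course of the following induction.

**Lemma D.2.** *For each $i$ there is $c_i=O(\lambda^{3(m-1-i)+1})$, with $c_i\ge\lambda$, such that the following holds. For every $t\in[t_0,n]$, every sub-block has a further sub-block of cost $c_i$ that carries a level-$i$ chart at $t$ or a death in $[t_0,t]$.*

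*Proof.* For $i=m-1$, take $K_t=\{\sum_jx_j=1\}$. Assume the lemma for some $i\ge1$. For a level-$i$ chart at time $t$, write
$$\xi_t=\log v_t-\log u(K_t).$$

**Step 1: Adjacent times.** Suppose a block carries level-$i$ charts at $t-1$ and $t$. At cost $O(\lambda)$, Lemma A.1 makes $r=v_t/v_{t-1}\le\Gamma$ simple. Both $rK_{t-1}$ and $K_t$ are $\rho_i$-charts for $v_t$, and
$$\xi_t-\xi_{t-1}=\log u(rK_{t-1})-\log u(K_t).$$
Apply Lemmas D.1 and A.2(c). On a sub-block we obtain $\|\xi_t-\xi_{t-1}\|_\infty\le\sqrt{\rho_i}$, or a death at $t$, or a refined chart at $t$. For the death we used $\rho_i^{1/4}\Gamma U_i\le\rho_i^{1/5}\le\rho_0$.

**Step 2: Distant times.** Let a block $Z$ carry level-$i$ charts at times $a<b$. We show that some sub-block of cost $O(\lambda^2c_i)$ carries a death in $[t_0,b]$, or carries a refined chart in $(a,b]$, or satisfies
$$\|\xi_b-\xi_a\|_\infty\le\Gamma\sqrt{\rho_i}.\tag{3}$$

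For any level-$i$ charts at times $s,t$, Lemmas A.1 and A.2 give a sub-block of cost $O(1)$ with the following property. Each coordinate of $\xi_t-\xi_s$ is within $\rho_i$ of a matrix $E_j$ of rank $(DW)^{O(1)}$. Regularity and $v_t/2\le u(K_t)\le U_i$ bound these matrices by $O(DW^2)$. So there is a fixed $N=(DW)^{O(1)}$ for which they are $(N,\gamma)$-tame for all $\gamma\ge\rho_i$.

Let $C_1$ be this constant cost plus $M$. Put
$$\bar l=\lceil\log_2n\rceil,\qquad F=C_2\lambda c_i,\qquad e_l=(4N^2)^{l+1}\sqrt{\rho_i},$$
where $C_2$ is a sufficiently large constant. We may assume that no sub-block of $Z$ of cost $(\bar l+1)F$ carries a death in $[t_0,b]$ or a refined chart in $(a,b]$. We prove the following for $l=0,\dots,\bar l$.

> **Claim $l$.** Let $a\le s<t\le b$ with $t-s\le2^l$. Let $Z'\subseteq Z$ have cost $(\bar l-l)F$ and carry level-$i$ charts at $s$ and $t$. Then $Z'$ has a sub-block of cost $C_1$ on which $\|\xi_t-\xi_s\|_\infty\le e_l$.

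First, every sub-block $Z''$ of $Z'$ of cost $F/2$ has a further sub-block of cost $c=O(c_i)$ on which $\|\xi_t-\xi_s\|_\infty\le2e_{l-1}$. There are two cases.

- If $t=s+1$, use Step 1. Its other two outcomes are excluded by our assumption.
- If $t\ge s+2$, obtain a level-$i$ chart at $\lfloor(s+t)/2\rfloor$ at cost $c_i$. Then apply Claim $l-1$ to each half in turn. This is permitted because $(\bar l-l)F+F/2+c_i+C_1\le(\bar l-l+1)F$.

The constant in $c$ depends on neither $l$ nor $C_2$.

Now restrict $Z'$ so that the matrices $E_j$ exist. Apply Lemma B.1 to each of them in turn, with $\gamma=3e_{l-1}$. Its hypothesis holds because $C_1+6(c+2)\log N\le F/2$ for large $C_2$. At total cost $C_1$ we obtain
$$\|\xi_t-\xi_s\|_\infty\le3N^2e_{l-1}+\rho_i\le e_l.$$
This proves Claim $l$. Claim $\bar l$ gives (3), since $(4N^2)^{\bar l+1}=e^{O(\lambda^2)}\le\Gamma$.

**Step 3: Gaining an equation.** Fix $t$. We stop as soon as any operation below produces a death.

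Let $\hat v$ be the simple approximation to $v_{t_0}$. At cost $O(1)$, either a fixed coordinate of $\hat v$ is at most $\sqrt\delta$ throughout, or all coordinates exceed $\sqrt\delta$ throughout. The first case is a death. In the second, $\{\hat v\}$ is a refined chart at $t_0$. Obtain also a level-$i$ chart at $t$.

We maintain times $a\le b$, a refined chart $K''$ at $a$, and a level-$i$ chart at $b$. Initially $a=t_0$ and $b=t$. While $b-a\ge2$, obtain a level-$i$ chart at $s=\lfloor(a+b)/2\rfloor$, and apply Step 2 to the times $s$ and $b$. If this gives a refined chart, move $a$ to its time. If it gives (3), move $b$ to $s$.

After $O(\lambda)$ rounds, of total cost $O(\lambda^3c_i)$, we have $b-a\le1$ and
$$\|\xi_t-\xi_b\|_\infty\le O(\lambda)\Gamma\sqrt{\rho_i}\le\rho_i^{1/3}.$$
At a further cost $O(\lambda)$, the vector
$$\hat r=\frac{v_b}{v_a}\cdot\frac{u(K_t)}{u(K_b)}$$
is simple. It satisfies $v_t=\hat r\,v_a\,e^{\xi_t-\xi_b}$.

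The subspace $\hat rK''$ is an $O(\rho_i^{1/4})$-chart for $\hat rv_a$, and $\hat rv_a\le2u(\hat rK'')$. It is therefore a chart for $v_t$ with precision $O(\rho_i^{1/4})\le\rho_{i-1}$. Consistency gives $\hat r\le2\Gamma$, so $u(\hat rK'')\le2\Gamma^2U_i\le U_{i-1}$.

The chart $K''$ comes either from $\hat v$ or from a single application of Step 1 to level-$i$ charts. Hence the complexity of $\hat rK''$ is bounded by a constant $g_{i-1}$, however many rounds were used. It is the required level-$(i-1)$ chart. ∎

**Completing the phase.** A level-$0$ chart is a simple point $\hat v$ with $|v_t-\hat v|\le\rho_0\hat v$. Since $v_t\le1+\delta$, it is within $2\rho_0$ of $v_t$.

Apply Lemma D.2 with $i=0$ and $t=n$. If it gives a chart, extend $\hat v$ by zeros outside $J$. This proves the proposition.

Otherwise there is a death at some time $b$. Put $a=t_0$. While $b\ge a+2$, apply the lemma at the midpoint. Move $a$ to the midpoint if a chart is found, and move $b$ to the time of the death otherwise.

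After $O(\lambda)$ rounds, $t_1=\max(a,b)$ is at most $a+1$. By Lemma A.1, at cost $O(\lambda)$ the vector $v_{t_1}$ is within $2\Gamma\rho_0$ of a simple vector. By consistency, the dead context $j$ has $v_{t,j}\le\Gamma\rho_0$ for all $t\ge t_1$. Since $2\Gamma\rho_0\le\rho_0^{1/5}=\delta^{5^{-m}}$, condition (H) holds for $J\setminus\{j\}$ from time $t_1$, with precision $\delta^{5^{-m}}$.

Each phase costs $O(\lambda c_0)=O(\lambda^{3M-1})$, and there are at most $M$ phases. ∎

### D.3 Proof of Proposition 5.2

Write $P_j(a,b)=\log v_{n,j}(\theta_a,\tau_b)$. Set
$$N=(DW)^8,\qquad G=100\lambda^{3M},\qquad k=\Big\lceil\frac{2\log(1/\epsilon)}G\Big\rceil,$$
$$\gamma=e^{-G},\qquad\gamma_1=\frac{\gamma}{2N^2},\qquad\gamma_2=\frac{\epsilon}{2N^{2k}}.$$
By (1), $\gamma_1,\gamma_2\ge1/\Gamma$. Each $P_j$ is $(N,\gamma_1)$-tame.

By the pigeonhole principle, we may keep an $e^{-O(G)}$ fraction of the indices so that $|P_j(b,b)-\alpha_j|\le\gamma_1$ for all $b$ and $j$, with constants $\alpha_j\le0$. For $J\subseteq[M]$, define
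$$E_J=\sum_{j\in J}e^{\alpha_j}\sum_{l=0}^k\frac{(P_j-\alpha_j)^l}{l!}.$$
The rank of $E_J$ and the absolute values of its entries are at most $N^k$, so it is $(N^k,\gamma_2)$-tame. At any entry where $|P_j-\alpha_j|\le2\gamma$ for all $j\in J$,
$$\Big|E_J-\sum_{j\in J}v_{n,j}\Big|\le M(2\gamma)^{k+1}\le\gamma_2/2.\tag{4}$$
Here we used $e^{-Gk/2}\le\epsilon$ and $2e^{-G/2}\le N^{-2}$. In particular, on the diagonal,
$$E_J(b,b)\le1-\epsilon/2=1-N^{2k}\gamma_2.\tag{5}$$

We show that every set $S$ of at least two indices has a split. Take its last $\lfloor|S|/2\rfloor$ indices as rows and its first $\lfloor|S|/2\rfloor$ as columns. All these pairs are consistent, so Proposition 5.1 gives a simple $\hat v$ on a sub-block.

By Lemma A.2, at cost $O(1)$ the set $J=\{j:\hat v_j\ge\Gamma^{-2}\}$ is the same at every entry. Then
$$|P_j-\log\hat v_j|\le\gamma_1/2\quad(j\in J),\qquad\Big|\sum_{j\in J}v_{n,j}-1\Big|\le\gamma_2/2.\tag{6}$$
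At a further cost $O(1)$, one of the following two cases holds throughout the block.

**Case 1: $|\log\hat v_j-\alpha_j|>\gamma$ for a fixed $j\in J$.** Bisect the interval $[-2W,1]$, comparing $\hat v_j$ with a constant at each step. At cost $O(G)$, this confines $\log\hat v_j$ to an interval of length $\gamma_1/2$. Let $\kappa$ be one of its values. Then $|P_j-\kappa|\le\gamma_1$ on the block, while $|P_j(b,b)-\kappa|\ge\gamma-\gamma_1\ge N^2\gamma_1$. This is a $P_j$-split of cost $O(G)$.

**Case 2: $|\log\hat v_j-\alpha_j|\le\gamma$ for all $j\in J$.** By (4) and (6), $|E_J-1|\le\gamma_2$ on the block. Together with (5), this is an $E_J$-split with $\kappa=1$ and cost $O(\lambda^{3M-1})$.

Apply Lemma 3.1 to the $M$ matrices $P_j$ and the $2^M$ matrices $E_J$, with these costs. The set it returns must be a singleton. Therefore
$$\log L\le O(G)+O(G\log N)+O(\lambda^{3M-1}k\log N)=O\big(\lambda^{3M+1}+\log(1/\epsilon)\big).\qquad∎$$
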